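# The price of ignoring time order in strongly universally consistent static forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Static forecasting of stationary and ergodic time series is studied for symmetric estimates, i.e., for estimates which do not change when the lagged training pairs are permuted. It is shown that no symmetric estimate with a fixed number of lags converges almost surely to the corresponding autoregression function for all bounded real-valued series. For binary series and $O(\log n)$ lags the cost of strong consistency is determined. Let $\phi$ be nondecreasing with $\phi(\ell)\ge 2\ell$. A strongly universally consistent symmetric estimate which learns the Markov chains of order $\ell$ uniformly from $2^{\phi(\ell)}$ observations exists if and only if some iterate of $\phi$ eventually dominates $2^\ell$. In particular $\exp(\ell^C)$ observations never suffice, although $4^\ell$ do if strong consistency is not required.

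*AMS classification:* Primary 62G05; secondary 62G20, 60G25.

*Key words and phrases:* dependent data, Markov chains, permutation invariance, static forecasting, strong consistency.

## 1 Introduction

Consider a stationary and ergodic sequence $((X_t,Y_t))_{t\in\mathbb Z}$ with values in $\mathbb R^d\times\mathbb R$ and bounded responses $Y_t$. In static forecasting one observes $X_0$ and $\mathcal D_{-n}^{-1}=((X_t,Y_t))_{-n\le t\le -1}$ and computes an estimate $m_n=m_n(X_0,\mathcal D_{-n}^{-1})$ of
$$m:=\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}.$$
The estimate is strongly universally consistent if
$$m_n\to m\quad a.s. \tag{1}$$
for all such sequences. The covariates $X_t$ may be absent, and for binary series we require (1) only for binary series.

The problem goes back to Cover (1975). Ornstein (1978) solved it for finite alphabets. Algoet (1992) and Morvai, Yakowitz and Györfi (1996) solved it for bounded series, and Morvai and Weiss (2011) treat unbounded ones. These estimates need enormous samples. Morvai, Yakowitz and Algoet (1997) and Morvai and Weiss (2005) therefore proposed more economical estimates and proved convergence in probability. Morvai and Weiss (2007, Section 3) expected their estimate to satisfy (1) as well and left this open.

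On the negative side, Györfi, Morvai and Yakowitz (1998) constructed a process and a sequence of partitions adapted to it for which the partitioning estimate does not converge almost surely to $\mathbf E\{Y_0\mid Y_{-1}\}$. Nobel (1999) showed that no regression estimate is consistent for all ergodic samples when the error is integrated over the design distribution. That criterion differs from (1), where the estimate is evaluated at the next point of the same trajectory.

Felber, Jones, Kohler and Walk (2011) combined kernel, partitioning, nearest neighbor and least squares estimates into weakly universally consistent forecasts. From the data requirements of the known solutions of (1), and from the counterexample for the partitioning estimate, they conjectured that no easily computed estimate is strongly universally consistent.

In this paper we give the conjecture a precise meaning and determine how far it holds. The four regression methods just named share one feature: they treat the training pairs as an unordered collection. We call every estimate with this property symmetric, and we put no restriction on its form or its running time.

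For a fixed number of lags and real-valued data the conjecture holds for the whole class. Every symmetric regression estimate which is consistent for independent data diverges almost surely for some ergodic sequence, even a noiseless one.

For binary series and $O(\log n)$ lags, symmetric estimates can satisfy (1), but only by consuming data rapidly. We characterize the sample sizes from which they can learn Markov chains of order $\ell$. The logarithm of this sample size must grow so fast that finitely many compositions of it reach the exponential function. As a consequence, the question of Morvai and Weiss (2007) has a negative answer.

Both lower bounds rest on one idea. The response depends on many hidden bits. At the $j$-th of a sequence of sample sizes, the bits with smaller index can be recognized and those with larger index are frozen throughout the sample. Bit $j$ looks like independent noise once the order of the data is discarded. Each bit is rarely decisive, but the covering property of the codes of Hamming (1950) ensures that almost always some bit is.

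Section 2 introduces the estimates and Section 3 states the results. Section 4 is devoted to the proofs.

## 2 Definition of the estimates

We write $Y_s^t=(Y_s,\dots,Y_t)$. For $k\ge0$ put $Z_t^{(k)}=(X_{t-k}^t,Y_{t-k}^{t-1})$, so that $Z_t^{(0)}=X_t$.

**Definition 1.** *An estimate is* ***symmetric with memory*** *$k_n$ if, with $k=k_n$,*
$$m_n=F_n\Big(Z_0^{(k)};\,(Z_{-n+k}^{(k)},Y_{-n+k}),\dots,(Z_{-1}^{(k)},Y_{-1})\Big),$$
*where $F_n$ is measurable and invariant under permutations of the $n-k$ pairs.*

Local averaging and least squares estimates are symmetric if ties are treated symmetrically. They remain so when their parameters are selected by penalization or by leave-one-out cross-validation.

For the rest of this section the series is binary and has no covariates. Symmetry then means that $m_n$ depends only on $Y_{-k}^{-1}$ and on the numbers of occurrences of the words of length $k+1$ in $Y_{-n}^{-1}$. These data also determine the counts of all shorter words.

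Let $\mathcal M_\ell$ be the set of stationary and ergodic binary Markov chains of order at most $\ell$. We measure the performance of an estimate on $\mathcal M_\ell$ at sample sizes near $2^t$ by
$$r(\ell,t)=\sup_{\mathcal M_\ell}\ 2^{-t}\sum_{2^t\le n<2^{t+1}}\mathbf E|m_n-m| .$$

**Definition 2.** *Let $\phi:\mathbb N\to\mathbb N$. An estimate* ***learns from*** *$2^{\phi(\ell)}$* ***observations*** *if*
$$\sup_{t\ge\phi(\ell)}r(\ell,t)\to0\quad(\ell\to\infty). \tag{2}$$

Three symmetric estimates will serve as examples. With $0/0:=0$ let
$$\tilde m_{n,k}=\frac{\sum_{t=-n+k}^{-1}Y_t\,\mathbf 1_{\{Y_{t-k}^{t-1}=Y_{-k}^{-1}\}}}{\sum_{t=-n+k}^{-1}\mathbf 1_{\{Y_{t-k}^{t-1}=Y_{-k}^{-1}\}}}.$$

The first estimate depends on a nondecreasing function $\phi$ with $\phi(\ell)\ge2\ell$. Put $k(0)=1$, $k(i)=\lceil\frac34\phi(k(i-1))\rceil$ and
$$m_n^{(1)}=\tilde m_{n,k(i)}\quad\text{for }2^{\phi(k(i-1))}\le n<2^{\phi(k(i))}, \tag{3}$$
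with $m_n^{(1)}=0$ for $n<2^{\phi(1)}$. Its memory is at most $\log_2n$.

The second is the estimate of Morvai and Weiss (2005), with the parameters of Morvai and Weiss (2007). Let $\kappa$ be the largest $k$ with $1\le k\le\max\{1,\lfloor0.1\log_2n\rfloor\}$ such that $Y_{-k}^{-1}$ has at least $\sqrt n$ earlier occurrences in $Y_{-n-1}^{-1}$. Put $m_{n+1}^{(2)}=\tilde m_{n+1,\kappa}$, and $m_{n+1}^{(2)}=0$ if there is no such $k$.

The third is a Bayes estimate. Let $Q_\ell$ be the mixture of Markov chains of order $\ell$ in which the first $\ell$ symbols are fair coin tosses and the transition probabilities are independent and uniform on $[0,1]$. Let $(\pi_\ell)$ be a probability distribution on $\mathbb N$ with $\pi_\ell>0$. For $2^t\le n<2^{t+1}$, let $m_n^{(3)}$ be the conditional probability that the observed word is followed by a one, under the normalized mixture of $Q_1,\dots,Q_t$ with weights $\pi_1,\dots,\pi_t$.

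## 3 Main Results

Our first theorem concerns a fixed number of lags. It needs no assumption on the speed of learning.

**Theorem 1.**

*a) Let $m_n$ be symmetric with memory $0$. Assume that $m_n\to\mathbf E\{Y_0\mid X_0\}$ in probability whenever the pairs $(X_t,Y_t)$ are independent and identically distributed, $X_0$ is uniform on $[0,1]$ and $Y_0\in\{0,1\}$. Then there are a Borel set $B\subseteq[0,1]$ and a stationary and ergodic sequence $(X_t)$ of uniform random variables such that, with $Y_t=\mathbf 1_B(X_t)$, both $0$ and $1$ are almost surely limit points of $(m_n)$.*

*b) Let $k\ge1$. No symmetric estimate with constant memory $k$ satisfies*
$$m_n\to\mathbf E\{Y_0\mid Y_{-k}^{-1}\}\quad a.s.$$
*for all bounded, stationary and ergodic real-valued series without covariates.*

Our second theorem concerns a growing number of lags. Let $\mathcal S$ be the compact metrizable space of all stationary laws on $\{0,1\}^{\mathbb Z}$ with the weak topology. Denote the $\nu$-fold composition of $\phi$ by $\phi^{\nu}$.

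**Theorem 2.** *Let $\phi:\mathbb N\to\mathbb N$ be nondecreasing with $\phi(\ell)\ge2\ell$, and consider the condition*
$$\text{there is a }\nu\in\mathbb N\text{ such that }\phi^{\nu}(\ell)\ge2^\ell\text{ for all large }\ell. \tag{4}$$

*a) Assume that (4) fails. Let $m_n$ be any symmetric estimate with memory $k_n=O(\log n)$ which learns from $2^{\phi(\ell)}$ observations. Then $m_n$ is not strongly universally consistent. More precisely, for all laws in a dense $G_\delta$ subset of $\mathcal S$ the series is ergodic, $m=Y_0$ almost surely, and $1/2$ is almost surely a limit point of $(m_n)$.*

*b) Assume that (4) holds. Then $m_n^{(1)}$ learns from $2^{\phi(\ell)}$ observations and satisfies (1) for all stationary and ergodic binary series.*

**Corollary 1.** *The conclusion of Theorem 2 a) holds for $m_n^{(2)}$. It holds for $m_n^{(3)}$ if $\pi_\ell\ge\exp(-2^{\ell^C})$ for some $C\in\mathbb N$ and all large $\ell$.*

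**Remarks.**

a) Condition (4) fails for polynomials and for functions of order $\exp((\log\ell)^C)$. It holds if $\phi(\ell)\ge2^{\ell^\delta}$ for some $\delta>0$. Without strong consistency, $\phi(\ell)=2\ell$ is attained by $\tilde m_{n,k}$ with $k=\lfloor\frac12\log_2n\rfloor$, see (12) below.

b) In Theorem 1 a) we have $m=\mathbf E\{Y_0\mid X_0\}=Y_0$, so no information is lost by omitting lags. The estimate of Morvai, Yakowitz and Györfi (1996, Section 4), which uses the order of the data, converges for this sequence.

c) Some bound on the memory is needed to give Definition 1 any content, since for $k_n=n-1$ every estimate is symmetric. Theorem 2 a) allows an arbitrary constant in front of $\log n$.

d) The theorems make no statement about estimates which use the order of the data. The final estimates of Felber et al. (2011) do so, through their exponential weights and their averaging over sample sizes.

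## 4 Proofs

We begin with five lemmas. Lemmas 2 to 5 are proved after the theorems. For a finite binary word $w$, let $\mathbf P_w\in\mathcal S$ be the law of $\dots www\dots$ with a uniformly chosen origin.

**Lemma 1.** *The laws $\mathbf P_w$ with nonconstant $w$ are dense in $\mathcal S$. The ergodic laws with $m=Y_0$ a.s. form a dense $G_\delta$ subset of $\mathcal S$.*

**Proof.** By Parthasarathy (1961) the periodic laws are dense and the ergodic laws form a $G_\delta$ set. The two constant sequences are limits of nonconstant periodic ones. The infimum of $\mathbf E|Y_0-g(Y_{-k}^{-1})|^2$ over all $k$ and $g$ equals $\mathbf E|Y_0-m|^2$ and is upper semicontinuous on $\mathcal S$. Its zero set is therefore a $G_\delta$ set. Both $G_\delta$ sets contain every $\mathbf P_w$. □

**Lemma 2.** *There are numbers $\theta_j\in\{2^{-s}:s\in\mathbb N\}$ and a Borel function $f:\{0,1\}^{\mathbb N}\to\{0,1\}$ with the following property. Let $v=(v_j)$ have independent Bernoulli$(\theta_j)$ coordinates, and let $f_j$ be obtained from $f$ by integrating out the $j$-th coordinate. Then both $0$ and $1$ are almost surely limit points of $(f_j(v))_{j\in\mathbb N}$.*

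A *$(\theta,\gamma)$-chain*, where $0<\theta<1$ and $0<\gamma\le1$, is a stationary binary Markov chain which at each step is redrawn from the Bernoulli$(\theta)$ distribution with probability $\gamma$, and otherwise keeps its value.

**Lemma 3.** *Let the coordinates of $V_t\in\{0,1\}^j$ be independent $(\theta_i,\gamma_i)$-chains, $i=1,\dots,j$. Let $H_n$ consist of $V_0$ and the numbers of occurrences of the $2^j$ states among $V_{-n},\dots,V_{-1}$. If sets $B_n$ satisfy $\mathbf P\{H_n\in B_n\}\to0$ for $\gamma_1=\dots=\gamma_j=1$, then they do so for all $\gamma_1,\dots,\gamma_j$.*

Lemma 4 requires some notation. Let $\Sigma=\{0,1\}^2$, write $0$ for the letter $(0,0)$, and fix integers $1\le h<L\le T$. A *piece* is a word $x\in\Sigma^T$ whose last $h$ letters are $0$. The positions $1,\dots,T-h$ are called *free*. With $x(s):=0$ for $s\le0$, define the vector $c(x)$ by
$$c(x)_{s,\alpha}=\mathbf 1_{\{(x(s-h),\dots,x(s))=\alpha\}}\qquad(1\le s\le T,\ \alpha\in\Sigma^{h+1}).$$
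In a *uniform piece* the free letters are independent and uniform. In a *periodic piece* the free positions are filled by repeating one uniformly chosen word of length $L$. Any $L$ or fewer consecutive letters have the same law in the two kinds of pieces. We denote the total variation distance between laws by $d_{TV}$.

**Lemma 4.**

*a) Let $W$ be the sum of the vectors $c(y)$ over $R$ independent uniform pieces $y$. Then for every piece $x$*
$$d_{TV}\big(W+c(x),\,W+c(0)\big)\le2T4^h/\sqrt R .$$

*b) Let $R$ be a multiple of $L$ with $R^{1/3}\ge32LT4^{3h}$, and put $R'=R-R/L$. Let $x_1,\dots,x_{R'}$ be periodic pieces and $y_1,\dots,y_R$ uniform pieces, all independent. With probability at least $1-R\exp(-R^{1/3}/2)$, one can change at most one letter in each of $y_{R'+1},\dots,y_R$ so that the resulting pieces $x_{R'+1},\dots,x_R$ satisfy*
$$\sum_{\rho=1}^Rc(x_\rho)=\sum_{\rho=1}^Rc(y_\rho). \tag{5}$$

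**Lemma 5.** *Let $(Y_t)$ be stationary and binary, and put $\mu_k=\mathbf E\{Y_0\mid Y_{-k}^{-1}\}$. Fix $k$, and let $\tau_1<\tau_2<\cdots$ be the times $t>0$ with $Y_{-t-k}^{-t-1}=Y_{-k}^{-1}$. Then $\mathbf E\tau_J\le J2^k$, and for all $k'>k$ and $B\in\mathbb N$*
$$\mathbf E\Big\{\sup_{J\ge B^2}\Big|\frac1J\sum_{i=1}^JY_{-\tau_i}-\mu_k\Big|^2\Big\}\le32\Big(\mathbf E|\mu_{k'}-\mu_k|^2+\frac1B+\frac{B2^k}{k'-k}\Big).$$

### 4.1 Proof of Theorem 1

*In the first step* we define the sequence for part a), up to parameters $\gamma_j\in(0,1]$ and integers $K_j$ which are multiples of $1/\theta_j$. Take $\theta_j$ and $f$ from Lemma 2. Let $(v_{j,t})_{t\in\mathbb Z}$, $j\in\mathbb N$, be independent $(\theta_j,\gamma_j)$-chains, and write $v_t=(v_{j,t})_{j\in\mathbb N}$. Independently, let the sets $\Theta_j$ be independent and uniform among the subsets of $\{0,\dots,K_j-1\}$ of size $\theta_jK_j$.

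Given all this, draw independent digits $\xi_{j,t}$, uniformly from $\Theta_j$ if $v_{j,t}=1$ and uniformly from its complement otherwise. Put
$$X_t=\sum_{j=1}^\infty\frac{\xi_{j,t}}{K_1\cdots K_j},\qquad Y_t=f(v_t).$$
For fixed sets $\Theta_j$, the digits of $X_t$ are independent and uniform, so $X_t$ is uniform on $[0,1]$. It determines $v_t$ almost surely, hence $Y_t=\mathbf 1_B(X_t)$ for a Borel set $B$. The sequence is a factor of a product of mixing processes and is therefore stationary and ergodic.

*In the second step* we choose the parameters together with sample sizes $n_1<n_2<\cdots$. Put $\gamma_1=1$ and suppose that $\gamma_1,\dots,\gamma_j$ and $K_1,\dots,K_{j-1}$ are given. Write $V_t=(v_{1,t},\dots,v_{j,t})$. For fixed $\Theta_1,\dots,\Theta_{j-1}$ and $g:\{0,1\}^j\to\{0,1\}$ consider the auxiliary data
$$\tilde X_t=\sum_{i<j}\frac{\xi_{i,t}}{K_1\cdots K_i}+\frac{U_t}{K_1\cdots K_{j-1}},\qquad\tilde Y_t=g(V_t), \tag{6}$$
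where the $U_t$ are uniform on $[0,1]$ and independent of each other and of everything else. Let $\bar g$ be $g$ with its last coordinate integrated out.

Given $(V_t)$, the pairs (6) are independent, and the law of the pair at time $t$ depends only on $V_t$. By symmetry, the conditional probability that the estimate computed from (6) differs from $\bar g(V_0)$ by more than $1/j$ is therefore a function $\psi_n(H_n)$. The function $\psi_n$ does not depend on the $\gamma_i$.

If all $\gamma_i$ were $1$, the pairs (6) would be independent and identically distributed, with uniform $\tilde X_0$ and $\mathbf E\{\tilde Y_0\mid\tilde X_0\}=\bar g(V_0)$. By assumption $\psi_n(H_n)$ would then tend to zero in probability. Lemma 3 shows that it does so for the actual $\gamma_i$ as well.

There are only finitely many choices of $g$ and $\Theta_1,\dots,\Theta_{j-1}$. So we can pick $n_j>n_{j-1}$ such that $\mathbf E\psi_{n_j}(H_{n_j})\le2^{-j}$ for all of them. Then we pick $K_j$ and $\gamma_{j+1}$ with
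$$\frac{(n_j+1)^2}{\theta_jK_j}\le2^{-j},\qquad\gamma_{j+1}=\frac{2^{-j}}{n_j}.$$

*In the third step* we compare the true data at the times $-n_j,\dots,0$ with (6), keeping the sets $\Theta_i$ random. Outside an event of probability at most $n_j\sum_{i>j}\gamma_i\le2^{1-j}$, all chains with index $i>j$ are constant during these times. Then $Y_t=g(V_t)$ for the random function $g=f(\cdot,v_{j+1,0},v_{j+2,0},\dots)$. This function is independent of the first $j$ chains and their digits, and $\bar g(V_0)=f_j(v_0)$.

Let $i\ge j$ and condition on the chains. The law of $(\xi_{i,t})_{-n_j\le t\le0}$ is invariant under permutations of $\{0,\dots,K_i-1\}$. Hence, given that these digits are distinct, they form a uniform tuple of distinct digits. They fail to be distinct with probability at most $(n_j+1)^2/(\theta_iK_i)\le2^{-i}$. Independent uniform digits have the same two properties. Replacing all digits with index $i\ge j$ by independent uniform ones thus changes the joint law by at most $2^{1-j}$ in total variation.

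After both replacements the data are of the form (6). Consequently
$$\mathbf P\{|m_{n_j}-f_j(v_0)|>1/j\}\le5\cdot2^{-j}.$$
By the Borel-Cantelli lemma and Lemma 2, both $0$ and $1$ are almost surely limit points of $(m_n)$. By Fubini's theorem this remains true for some fixed sequence $(\Theta_j)$, which proves a).

*In the last step* we deduce b). Suppose that $\hat m_n$ is an estimate as described in b). Given a stationary and ergodic sequence $((X_t,Y_t))$ in $[0,1]\times\{0,1\}$, concatenate the words
$$(0,\dots,0,\,2+X_t,\,4+Y_t)$$
with $k$ zeros each, and choose the origin uniformly within the word with index $0$. This gives a bounded, stationary and ergodic series $(Y'_t)$.

With probability $1/(k+2)$, independently of the pairs, the origin is the last place of that word. On this event $\mathbf E\{Y'_0\mid Y'_{-k},\dots,Y'_{-1}\}=4+\mathbf E\{Y_0\mid X_0\}$. No block of length $k+1$ contains nonzero entries of two different words. Hence $\hat m_{(k+2)n+k+1}-4$, evaluated on this event, is a symmetric estimate with memory $0$ based on $X_0$ and $\mathcal D_{-n}^{-1}$. It converges almost surely to $\mathbf E\{Y_0\mid X_0\}$ for all stationary and ergodic sequences in $[0,1]\times\{0,1\}$, including the independent ones. This contradicts a). □

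### 4.2 Proof of Theorem 2 a)

Choose $\Gamma>0$ with $k_n\le\Gamma\log_2n$ for $n\ge2$.

*In the first step* we reduce the assertion to an approximation problem. For $\varepsilon>0$, the set of laws in $\mathcal S$ with
$$\mathbf P\{|m_n-1/2|<\varepsilon\text{ for some }n\ge1/\varepsilon\}>1-\varepsilon \tag{7}$$
is open, because the event is a union of cylinder sets. If these sets are dense, the assertion follows from Baire's theorem and Lemma 1 on taking $\varepsilon=1/2,1/3,\dots$. So we fix $\varepsilon$, a nonconstant word $w$ of length $p$ and a neighborhood $\mathcal U$ of $\mathbf P_w$. We have to find a law in $\mathcal U$ which satisfies (7).

*In the second step* we describe how information is written into $\dots www\dots$. Let $q$ be large, put $G=\mathbb F_2^q$ and $M=2^q-1$, and let $e_1,\dots,e_M$ be the nonzero elements of $G$. Label the $q^2p$ places of the $q^2$-fold repetition of $w$ by distinct elements of $G$, and let $A$ be the set of labels.

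The *slot* with content $(d,u,\beta)\in G\times\{0,1\}\times\{0,1\}$ is the binary word made of the following three parts:

1. the marker $1\,0^{3p}\,1$;
2. the $q^2$-fold repetition of $w$, in which the place labelled $d$ is inverted if $d\in A$;
3. the $q+2$ bits of $(d,u,\beta)$, with $0$ written as $01$ and $1$ as $10$.

Its length is $b=3p+2+q^2p+2(q+2)$. In a concatenation of slots, runs of zeros outside the markers have length at most $2p$. So any $2b$ consecutive symbols reveal the slot boundaries.

As $q\to\infty$, the frequency of any fixed word in a concatenation of slots tends to its probability under $\mathbf P_w$, uniformly in the contents. We fix $q$ so large that every stationary concatenation of slots has its law in $\mathcal U$, and that
$$b\ge400\,\Gamma,\qquad\frac{q^2p}{b}\Big(1-\frac{q^2p}{2^q}\Big)>1-\varepsilon. \tag{8}$$

*In the third step* we define the contents. Since (4) fails, for each $\nu\in\mathbb N$ there is a $\lambda\ge\nu$ such that the numbers $\lambda_i=\phi^{i\nu}(\lambda)$ satisfy $\lambda_{3M+1}<2^\lambda$. Note that $\lambda_{i+1}\ge\max\{2^\nu\lambda_i,\phi(\lambda_i)\}$. From now on $\nu$ is large and $o(\cdot)$ refers to $\nu\to\infty$, while $q$, $M$ and $b$ stay fixed.

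Put $L=T_0=2^\lambda$ and $\Lambda_0=\lambda$. For $j=1,\dots,M$ put
$$\ell_j=\lambda_{3j-2},\qquad t_j=\lambda_{3j-1},\qquad\Lambda_j=\lambda_{3j},$$
$$N_j=2^{t_j},\qquad T_j=N_j^2,\qquad R_j=2^{\lfloor t_j/4\rfloor},\qquad h_j=\lceil2\Gamma t_j/b\rceil .$$
Then $t_j\ge\phi(\ell_j)$, we have $k_n\le bh_j$ for $N_j\le n<2N_j$, and
$$h_j\le t_j=o(\Lambda_j),\quad\Lambda_j=o(L),\quad\Lambda_{j-1}=o(\ell_j),\quad L\le T_{j-1}=N_j^{o(1)},\quad4^{h_j}\le4N_j^{1/100}. \tag{9}$$
In particular Lemma 4 b) applies with $T=T_{j-1}$, $h=h_j$ and $R=R_j$. We call the resulting word $x_1\dots x_R$ a *group*. If (5) cannot be achieved, its last $R/L$ pieces are left unchanged.

*Track* $j$ is the random sequence $(v_j(s),u_j(s))_{s\in\mathbb Z}$ in $\Sigma$ obtained by filling the positions $1,\dots,T_j$ with independent groups and continuing with period $T_j$. All the lengths involved are powers of two, so the groups fit exactly. The $M$ tracks are independent. With probability $1-o(1)$, all their groups satisfy (5).

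Let $(\beta(s))$ be a binary sequence with period $L$ in which any $\lambda$ consecutive terms determine $s$ modulo $L$ (de Bruijn (1946)). Slot number $s$ receives the content $(d(s),u(s),\beta(s))$, where
$$d(s)=\sum_{j=1}^Mv_j(s)e_j,\qquad u(s)=u_j(s)\ \text{ if }s\equiv j\pmod{2^q},$$
and $u(s)=0$ if $s\equiv0\pmod{2^q}$. Finally time zero is placed uniformly, and independently of the tracks, among the symbols of the slots $1,\dots,T_M$. The resulting series is stationary, so its law belongs to $\mathcal U$.

Call track $i$ *legible* if any two of the pieces forming one period differ, within every interval of $\Lambda_i$ free positions, in the $u$-bit at some position $s\equiv i\pmod{2^q}$. Such an interval contains $r=\lfloor\Lambda_i2^{-q}\rfloor$ positions of this kind. Before the changes of Lemma 4 b), the bits of the two pieces at these positions are independent and uniform, because $\Lambda_i\le L$. At most two of them are changed. So track $i$ is illegible with probability at most $T_i^2(r+1)^22^{-r}$, which is $o(1)$ by (9).

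*In the fourth step* we attach a Markov chain to each $j$. Fix $j$ and write $T=T_{j-1}$, $h=h_j$, $R=R_j$, $N=N_j$. Let $s_1$ be the slot containing time zero, and let $I$ be the interval of the form $(lT_j,(l+1)T_j]$ containing $s_1$. Condition on $I$ and on all tracks other than $j$. Time zero is then uniform among the symbols of the slots in $I$.

With probability $1-o(1)$, the tracks $i<j$ are legible and $I$ lies within a periodic piece of each track $i>j$. Assume that this is the case. On $I$, apart from its last $L$ slots, each track $i>j$ agrees with a sequence of period $L$. The tracks $i<j$ have period $T$. Hence slot $s$ is there of the form
$$\Phi\big(s\bmod T,\ x(s)\big),$$
where $x$ is track $j$ and the function $\Phi$ is determined by the conditioning.

Let $\mathbf Q$ be the law of the series with slots $\Phi(s\bmod T,y(s))$, $s\in\mathbb Z$, where $y$ consists of independent uniform pieces and the origin is uniform modulo $bT$. This law is stationary and ergodic. We claim that $\mathbf Q\in\mathcal M_{\ell_j}$.

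By (9), any $\ell_j$ consecutive symbols contain $3\Lambda_{j-1}$ complete slots, whose contents can be read. The bits $\beta(s)$ give $s$ modulo $T_0$. Suppose that $s$ is known modulo $T_{i-1}$ for some $i<j$. Since $h_i\le\Lambda_i$ and $3\Lambda_i\le T_{i-1}$, these slots include $\Lambda_i$ consecutive free positions of one piece of track $i$. By legibility their bits $u(s)$ identify this piece within the period, and hence give $s$ modulo $T_i$.

By induction, $Y_{-\ell_j}^{-1}$ determines the position of time zero modulo $bT$. Given this position, the slots are independent under $\mathbf Q$. So the conditional law of $Y_0$ given the past depends only on the position and on the earlier symbols of the current slot. This proves the claim.

Let $E_j$ be the event that time zero is a labelled place of its slot, with label $a$ say, and that
$$d(s_1)=a+e_j\notin A .$$
Suppose that $E_j$ occurs and that $s_1$ is a free position of track $j$. Under $\mathbf Q$, given the position, the two possible values of $d(s_1)$ are then $a$ and $a+e_j$, and they are equally likely. They produce the same symbols before the place $a$ and different symbols at that place. Therefore
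$$\mathbf Q\{Y_0=1\mid Y_{-\infty}^{-1}\}=1/2\quad\text{on }E_j\cap\{s_1\text{ is free}\}. \tag{10}$$

*In the fifth step* we show that a symmetric estimate cannot distinguish our series from $\mathbf Q$ at sample sizes $N\le n<2N$. Let $s_0$ be the slot containing time $-n$. With conditional probability $1-o(1)$, uniformly in $n$, the position of time zero has the following two properties:

* $[s_0,s_1]$ lies in $I$ and avoids its last $L$ slots;
* each of $[s_0,s_0+h]$ and $[s_1-h,s_1]$ consists of free positions of a single periodic piece of track $j$.

Fix such a position. Let $\partial x$ denote the letters of $x$ in these two short intervals. Replace all letters of $x$ outside $[s_0,s_1]$ by $0$, and let $C(x)$ be the sum of the vectors $c(\cdot)$ of the pieces meeting $[s_0,s_1]$. Define $\partial y$ and $C(y)$ in the same way.

The vector $C(x)$ counts the patterns $(x(s-h),\dots,x(s))$ of the modified sequence according to $s$ modulo $T$. The contributions of $s\le s_0+h$ and of $s\ge s_1$ are determined by $\partial x$, so they can be subtracted. Since $k_n\le bh$, a block of $k_n+1$ symbols ending in slot $s$ lies within the slots $s-h,\dots,s$. Hence the remaining pattern counts determine the counts of the blocks ending in the slots $s_0+h<s<s_1$. The other blocks of the sample, the word $Y_{-k_n}^{-1}$ and the event $E_j$ are determined by $\partial x$.

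By symmetry, $(m_n,\mathbf 1_{E_j})$ is thus a function of $(\partial x,C(x))$. Under $\mathbf Q$ it is the same function of $(\partial y,C(y))$.

Consider the groups lying strictly between those of $s_0$ and $s_1$. They contain $R^*\ge N/(2bT)$ pieces. Outside an event of probability $o(1)$, by (5), their contribution to $C(x)$ equals a sum $W$ over $R^*$ independent uniform pieces, and $W$ is independent of the two end groups. The end groups determine $\partial x$ and contribute a fixed number $R''\le2R$ of further terms.

Conditionally on the end groups, we apply Lemma 4 a) to each of these terms. It follows that the distance in total variation between $(\partial x,C(x))$ and $(\partial x,W+R''c(0))$ is at most
$$o(1)+\frac{4RT4^h}{\sqrt{R^*}}\le o(1)+N^{\frac14+\frac1{100}-\frac12+o(1)}=o(1).$$
The same argument applies to $y$. Moreover $\partial x$ and $\partial y$ both consist of $2h+2$ independent uniform letters, because $h<L$. Therefore
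$$d_{TV}\big((\partial x,C(x)),\,(\partial y,C(y))\big)=o(1),$$
uniformly in $n$, in the position and in the conditioning. Averaging over the position and using (10), we see that the conditional probability of $E_j\cap\{|m_n-1/2|\ge\varepsilon\}$ is at most
$$\varepsilon^{-1}\,\mathbf E_{\mathbf Q}\big|m_n-\mathbf Q\{Y_0=1\mid Y_{-\infty}^{-1}\}\big|+o(1).$$

*In the last step* we average this bound over $N_j\le n<2N_j$ and remove the conditioning. Since $\mathbf Q\in\mathcal M_{\ell_j}$, $t_j\ge\phi(\ell_j)$ and $\ell_j\to\infty$, condition (2) gives
$$\mathbf P\big(E_j\cap\{|m_n-1/2|\ge\varepsilon\text{ for all }N_j\le n<2N_j\}\big)\le\frac{r(\ell_j,t_j)}{\varepsilon}+o(1)=o(1). \tag{11}$$

With probability $1-o(1)$, the position of time zero is such that $s_1$ is a free position of a periodic piece in every track. Given such a position, $d(s_1)$ is uniform on $G$. If time zero has a label $a$ and $d(s_1)\notin A$, then $d(s_1)+a$ is nonzero and so equals some $e_j$. Thus
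$$\mathbf P(E_1\cup\dots\cup E_M)\ge\frac{q^2p}{b}\Big(1-\frac{q^2p}{2^q}\Big)-o(1).$$
Since $M$ is fixed and $N_1\to\infty$, this bound, (8) and (11) yield (7) for large $\nu$. □

### 4.3 Proofs of Theorem 2 b) and Corollary 1

In the notation of Lemma 5, $\tilde m_{n,k}$ is the average of the $Y_{-\tau_i}$ with $\tau_i\le n-k$. By Markov's inequality there are fewer than $B^2$ of them with probability at most $B^22^k/(n-k)$. For a Markov chain of order at most $k$ we have $\mu_{k'}=\mu_k=m$. Letting $k'\to\infty$ in Lemma 5, we obtain
$$\sup_{\mathcal M_k}\mathbf E|\tilde m_{n,k}-m|\le\sqrt{32/B}+\frac{B^22^k}{n-k}. \tag{12}$$

Consider $m_n^{(1)}$. We have $k(i+1)\ge\frac32k(i)$ and $k(i+2)\ge\phi(k(i))$. The range (3) begins at $a_i:=2^{\phi(k(i-1))}\ge2^{4(k(i)-1)/3}$, so
$$\sum_i\frac{i^42^{k(i)}}{a_i-k(i)}<\infty. \tag{13}$$
If $n\ge2^{\phi(\ell)}$ lies in this range, then $k(i)>\ell$. Hence (12) with $B=i^2$ and (13) imply (2).

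Now let the series be stationary and ergodic. Take $\nu$ from (4) and put $\nu'=2\nu+2$. For large $i$,
$$k(i+\nu')\ge\phi^{\nu}(\phi(k(i)))\ge4^{k(i)}.$$
Apply Lemma 5 with $k=k(i)$, $k'=k(i+\nu')$ and $B=i^2$. The martingale $(\mu_k)$ has orthogonal increments, so
$$\sum_i\mathbf E|\mu_{k(i+\nu')}-\mu_{k(i)}|^2\le\nu'.$$
The other two terms in the bound of Lemma 5 are summable as well. Hence the suprema in that lemma tend to zero almost surely as $i\to\infty$.

By (13) and the Borel-Cantelli lemma, almost surely for all large $i$ the estimate averages at least $i^4$ values throughout the range (3). Since $\mu_{k(i)}\to m$ almost surely, (1) follows. This proves Theorem 2 b).

By Lemma 5, the estimate $m_{n+1}^{(2)}$ uses its largest admissible word length except with probability $O(n^{-0.4})$, uniformly over all stationary laws. By (12) with $B=\lfloor n^{1/8}\rfloor$ it satisfies (2) with $\phi(\ell)=11\ell$.

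For $m_n^{(3)}$ note that a word $y$ of length $n\ge\ell$ has
$$Q_\ell(y)=2^{-\ell}\prod_{z\in\{0,1\}^\ell}\frac{n_{z0}!\,n_{z1}!}{(n_{z0}+n_{z1}+1)!},$$
where $n_{z0}$ and $n_{z1}$ count the occurrences of $z0$ and $z1$ in $y$. So the estimate is symmetric with memory $\lfloor\log_2n\rfloor$. The formula also gives $Q_\ell(y)\ge2^{-\ell}(n+1)^{-2^\ell}\mathbf P(y)$ for every $\mathbf P\in\mathcal M_\ell$. We use this for $n=2^{t+1}$ with $t\ge\ell$. The chain rule for relative entropy, stationarity and the inequalities of Pinsker and Jensen yield
$$r(\ell,t)^2\le2^{-t}\big(\ln(1/\pi_\ell)+\ell+2^\ell(t+2)\big).$$
Thus (2) holds with $\phi(\ell)=2\ell^C$.

In both cases (4) fails, and Theorem 2 a) applies. □

### 4.4 Proof of Lemma 2

Divide $\mathbb N$ into consecutive intervals $I_s$ of length $8^s$. For $j\in I_s$ put $\theta_j=2^{-s}$ and choose $e_j\in\mathbb F_2^s$ such that every vector is used $4^s$ times. Let $d_s(v)=\sum_{j\in I_s}v_je_j$.

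For a given vector $e$, the sum of the $v_j$ with $j\in I_s$ and $e_j=e$ has a prescribed parity with probability at most $\frac12(1+(1-2^{1-s})^{4^s})\le\frac34$. Conditioning on all $v_j$ for which $e_j$ is not a unit vector, we get $\mathbf P\{d_s(v)=0\}\le(3/4)^s$. So almost surely only finitely many $d_s(v)$ vanish. Let $f(v)$ be the parity of their number, and put $f(v)=0$ if it is infinite.

The probability that, for some vector $e$, no $j\in I_s$ satisfies $e_j=e$ and $v_j=1$ is at most $2^s\exp(-2^s)$. Hence almost surely, for all large $s$, there is a $j\in I_s$ with $v_j=1$ and $e_j=d_s(v)\ne0$. Changing this $v_j$ to $0$ makes $d_s$ vanish and so changes $f$. Therefore $|f_j(v)-(1-f(v))|=\theta_j$.

On the other hand $v_j=0$ for infinitely many $j$, and for these $|f_j(v)-f(v)|\le\theta_j$. Since $\theta_j\to0$, the assertion follows. □

### 4.5 Proof of Lemma 3

Let $\pi$ be the law of $V_0$, which has $r=2^j$ positive atoms. Write $\mathbf P_1$ for the probability in the case $\gamma_1=\dots=\gamma_j=1$.

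Call $t$ isolated if all $j$ chains are redrawn both at time $t$ and at time $t+1$. For some $c>0$, with probability tending to one, at least $cn$ of the times $-n,\dots,-1$ are isolated. Given the redrawing times and the values at all other times, the values at these isolated times are independent with law $\pi$. By Stirling's formula for the multinomial distribution, each value of $H_n$ then has conditional probability at most $Cn^{-(r-1)/2}$.

The covariances of functions of $V_t$ decay geometrically. By Chebyshev's inequality, the vector of counts lies within $K\sqrt n$ of $n\pi$ with probability at least $1-C/K^2$. Again by Stirling's formula, for large $n$ each such value of $H_n$ has $\mathbf P_1$-probability at least $c_Kn^{-(r-1)/2}$, where $c_K>0$. Consequently
$$\mathbf P\{H_n\in B_n\}\le o(1)+\frac C{K^2}+\frac C{c_K}\,\mathbf P_1\{H_n\in B_n\}.$$
Let first $n$ and then $K$ tend to infinity. □

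### 4.6 Proof of Lemma 4

Let $s$ be a free position, and let $\alpha$ be a pattern which can occur at the positions $s-h,\dots,s$ and whose last letter is not $0$. Say that a piece is *on* for $(s,\alpha)$ if its letters at $s-h,\dots,s+h$ are $\alpha$ followed by $h$ zeros. Say that it is *off* if it has these letters except for a $0$ at position $s$. A uniform piece is on, and likewise off, with the same probability, which is at least $4^{-2h-1}$.

Switching a piece from off to on changes one letter. It adds to $c(\cdot)$ a vector $\delta_{s,\alpha}$ which does not depend on the remaining letters. Building a piece $x$ from the zero piece, one letter at a time from left to right, we obtain
$$c(x)=c(0)+\sum_{(s,\alpha)}c(x)_{s,\alpha}\,\delta_{s,\alpha}. \tag{14}$$
The sum runs over at most $P:=T4^{h+1}$ pairs, and at most $T$ of its terms are nonzero.

a) Fix $(s,\alpha)$ and let $B$ be the number of the $R$ pieces which are on or off. Condition on which pieces these are, and on all letters except their letters at position $s$. Then $W=W_0+\zeta\,\delta_{s,\alpha}$, where $W_0$ is constant and $\zeta$ is binomial with parameters $B$ and $1/2$. We have
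$$d_{TV}(\zeta,\zeta+1)=\max_i\mathbf P\{\zeta=i\}\le(B+1)^{-1/2}.$$
The variable $B$ is binomial with $R$ trials and success probability at least $2\cdot4^{-2h-1}$, so $\mathbf E\{(B+1)^{-1}\}\le2\cdot16^h/R$. Hence $d_{TV}(W,W+\delta_{s,\alpha})\le2\cdot4^h/\sqrt R$. The assertion follows from (14), translation invariance of $d_{TV}$ and the triangle inequality.

b) Put $\Delta=\sum_{\rho\le R'}(c(y_\rho)-c(x_\rho))$. By (14),
$$\Delta=\sum_{(s,\alpha)}\Delta_{s,\alpha}\,\delta_{s,\alpha}.$$
Since $h<L$, each $\Delta_{s,\alpha}$ is a sum of independent centered variables in $[-1,1]$. By Hoeffding's inequality, $|\Delta_{s,\alpha}|\le R^{2/3}$ except with probability $2\exp(-R^{1/3}/2)$. If this holds for all pairs, then $\Delta$ can be produced by at most $PR^{2/3}$ switches.

Among $y_{R'+1},\dots,y_R$, the number of pieces which are on for $(s,\alpha)$ is binomial with mean at least $(R/L)4^{-2h-1}\ge2PR^{2/3}$. By Chernoff's bound it is at least $PR^{2/3}$ except with probability $\exp(-R^{2/3})$. The same holds for the pieces which are off.

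Outside all these exceptional events, the required switches can be carried out one after another, each in a piece not used before. This gives (5). The exceptional events have total probability at most $4P\exp(-R^{1/3}/2)\le R\exp(-R^{1/3}/2)$. □

### 4.7 Proof of Lemma 5

Let $S$ move the origin to time $-\tau_1$. On each set $\{Y_{-k}^{-1}=z\}$, the map $S$ is the transformation induced by the backward shift. We use three classical facts (cf. Krengel (1985), Chapter 1):

* An induced transformation preserves the measure.
* By Kac's theorem, the integral of the return time over the inducing set is at most $1$.
* The averages $A_Jg=\frac1J\sum_{i=1}^Jg\circ S^i$ satisfy $\|\sup_J|A_Jg|\|\le2\|g\|$ in the $L_2$ norm.

The first two give $\mathbf E\tau_J\le J2^k$.

Put $\eta=Y_0-\mu_k$. Since $\mu_k\circ S=\mu_k$, we have to bound $\sup_{J\ge B^2}|A_J\eta|$. For these $J$ we have $|A_J\eta-A_J(A_B\eta)|\le2B/J\le2/B$. Hence
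$$\mathbf E\Big\{\sup_{J\ge B^2}|A_J\eta|^2\Big\}\le8\|A_B\eta\|^2+8/B^2. \tag{15}$$

Let $\delta=\|\mu_{k'}-\mu_k\|$ and $\pi=\mathbf P\{\tau_B>k'-k\}\le B2^k/(k'-k)$. The event $\{\tau_B\le k'-k\}$ is determined by $Y_{-k'}^{-1}$, and on it so is $A_i\eta$ for $i\le B$. Conditioning on $Y_{-k'}^{-1}$ gives
$$\mathbf E\{\eta\,A_i\eta\}\le\delta\|A_i\eta\|+\pi.$$
Put $a=\max_{i\le B}\frac iB\|A_i\eta\|$. For every $B'\le B$, the invariance of the measure yields
$$\|B'A_{B'}\eta\|^2=B'\|\eta\|^2+2\sum_{i<B'}i\,\mathbf E\{\eta\,A_i\eta\}\le B+2B^2\delta a+B^2\pi .$$
Thus $a^2\le1/B+2\delta a+\pi$. Since $2\delta a\le a^2/2+2\delta^2$, we get
$$\|A_B\eta\|^2\le a^2\le2/B+4\delta^2+2\pi.$$
Inserting this into (15) proves the lemma. □

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20**, pp. 901–941.

[2] de Bruijn, N. G. (1946). A combinatorial problem. *Proc. Kon. Nederl. Akad. Wetensch.* **49**, pp. 758–764.

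[3] Cover, T. (1975). Open problems in information theory. *IEEE Joint Workshop on Information Theory*, pp. 35–36. IEEE Press, New York.

[4] Felber, T., Jones, D., Kohler, M., and Walk, H. (2011). Weakly universally consistent static forecasting of stationary and ergodic time series via local averaging and least squares estimates. Preprint, September 6, 2011.

[5] Györfi, L., Morvai, G., and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* **44**, pp. 886–892.

[6] Hamming, R. W. (1950). Error detecting and error correcting codes. *Bell System Tech. J.* **29**, pp. 147–160.

[7] Krengel, U. (1985). *Ergodic Theorems.* de Gruyter, Berlin, New York.

[8] Morvai, G., and Weiss, B. (2005). Forward estimation for ergodic time series. *Ann. Inst. H. Poincaré Probab. Statist.* **41**, pp. 859–870.

[9] Morvai, G., and Weiss, B. (2007). On sequential estimation and prediction for discrete time series. *Stoch. Dyn.* **7**, pp. 417–437.

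[10] Morvai, G., and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Ann. Probab.* **39**, pp. 1137–1160.

[11] Morvai, G., Yakowitz, S., and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* **43**, pp. 483–498.

[12] Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24**, pp. 370–379.

[13] Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* **27**, pp. 262–273.

[14] Ornstein, D. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30**, pp. 292–296.

[15] Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* **5**, pp. 648–656.
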